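# Closed-Loop Decay in Spectrally Constrained Epidemic MPC: A Sharp Variation Threshold and a Safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talaei, Olshevsky, White and Paschalidis control a networked SIQR epidemic by Model Predictive Control (MPC), keeping the spectral abscissa of the infection matrix at most $-\alpha$ at every stage. The constant in their closed-loop decay bound can grow exponentially with time. We show that their nominal and robust controllers, without modification, give decay at rate $\alpha$ with a time-independent constant whenever the transmission rates (or their envelopes) have finite $p$-variation for some $p<2$. This assumes that symptomatic transmission is bounded away from zero and that the susceptible envelopes are nonincreasing and at most one. The threshold is sharp. In a one-region example with exact forecasts and optimal solutions, the bound fails at $p=2$, and periodic transmission produces an outbreak of fixed size from arbitrarily small seeds. We then add a safeguard constraint that preserves recursive feasibility and gives time-uniform decay at rate $\alpha$ for every bounded, piecewise-constant transmission signal, under either exact forecasts or valid shift-consistent envelopes.

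## I. INTRODUCTION

An isolation policy must suppress an epidemic at acceptable cost while transmission changes. MPC suits this task because it revises the policy whenever data arrive. It has been developed for stochastic network epidemics [3], for uncertain COVID-19 models [4], and for mobility-coupled regions [5]. Wang, Zafar and Manchester [6] prove that a risk bound eventually decreases in closed loop, in a model where interventions are never lifted.

The closest work is that of Talaei et al. [1], who impose a hard spectral constraint on the SIQR model of [2]. For the infected state $y$ they prove
$$\|y(t)\|_1\le C_Te^{-\alpha t}\|y(0)\|_1,\qquad t\in[0,T],$$
in closed loop [1, Thm. 2, Cor. 1]. Since $C_T$ can grow exponentially in $T$, this gives no long-run rate. Their time-uniform bound [1, Thm. 3] concerns a different policy, which switches permanently to maximal isolation, and it assumes exact forecasts. Time-uniform decay under forecast error is left open [1, Remark 4].

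The obstacle is that stability of each frozen matrix does not make a time-varying positive system stable [7]. In the slow-switching limit, the correction to the growth rate is governed by overlaps of Perron vectors [8]. Slow-variation criteria [9], [10] restore stability by bounding the total variation of the system matrix. In MPC that matrix contains the output of a nonconvex program, whose variation is not known in advance. We control it by using the cost function, which plays no role in the proofs of [1].

**Contributions.** **(i)** For the unmodified nominal and robust controllers, under the regularity conditions of Ass. 3, we replace $C_T$ by $\exp(K(1+V_p)/(2-p))$. Here $V_p$ is the $p$-variation of the transmission rates or their envelopes, and $1\le p<2$. If the two rates keep a fixed ratio, only the sum of squared one-step changes matters (Theorem 1). **(ii)** With an added constraint, the receding-horizon law decays uniformly at rate $\alpha$ without Ass. 3, without a variation bound, and for any feasible solver output (Theorem 2). **(iii)** In a one-region instance, the optimal unmodified controller loses the uniform bound at $p=2$ and is destabilized by periodic transmission (Theorem 3). Some restriction as in (i), or some modification as in (ii), is therefore necessary.

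**Organization.** Sec. II sets up the controllers and the basic estimates. Sec. III proves the decay guarantees, Sec. IV gives the counterexamples, and Sec. V discusses limitations.

## II. PROBLEM FORMULATION AND MPC STRUCTURE

### A. Networked SIQR Dynamics

In region $i\in\{1,\dots,n\}$, the susceptible, asymptomatic, symptomatic and isolated fractions obey [1], [2]
$$
\begin{aligned}
\dot s_i&=-s_i\textstyle\sum_j a_{ij}(\beta^{\rm a}x_j^{\rm a}+\beta^{\rm s}x_j^{\rm s}),&
\dot x_i^{\rm a}&=-\dot s_i-(\epsilon+r^{\rm a}+q_i^{\rm a})x_i^{\rm a},\\
\dot x_i^{\rm s}&=\epsilon x_i^{\rm a}-(r^{\rm s}+q_i^{\rm s})x_i^{\rm s},&
\dot k_i&=q_i^{\rm a}x_i^{\rm a}+q_i^{\rm s}x_i^{\rm s}-r^{\rm q}k_i .
\end{aligned}\tag{1}
$$

**Notation & Parameters.** The rates $\epsilon,r^{\rm a},r^{\rm s},r^{\rm q}$ are positive and $A=[a_{ij}]\ge0$. The input $q=(q^{\rm a},q^{\rm s})$ lies in $\mathcal U=[0,B]^{2n}$, and $q_{\rm safe}=B\mathbf 1$. The state $x=(s,x^{\rm a},x^{\rm s},k)$ evolves in the invariant set $\mathcal X=\{x\ge0:s+x^{\rm a}+x^{\rm s}+k\le\mathbf 1\}$. Inequalities and maxima are entrywise, $|\cdot|$ is the Euclidean norm, and $\Delta f_m=f_{m+1}-f_m$.

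The infected state $y=(x^{\rm a},x^{\rm s})$ satisfies $\dot y=M(s,q\mid\beta)y$, where
$$
M(s,q\mid\beta)=\begin{pmatrix}\beta^{\rm a}\operatorname{diag}(s)A-(\epsilon+r^{\rm a})I&\beta^{\rm s}\operatorname{diag}(s)A\\ \epsilon I&-r^{\rm s}I\end{pmatrix}-\operatorname{diag}(q).
$$
This matrix is Metzler and nondecreasing in $(s,\beta)$. On Metzler matrices, the exponential is nonnegative, and both the exponential and the spectral abscissa $\lambda_{\max}$ are nondecreasing in the entries [11].

**Assumption 1.** $A$ is irreducible (positive if $n=1$), $x(0)\in\mathcal X$, and $s(0)>0$. With $t_m=m\Delta t$, the signals $q$ and $\beta$ take constant values $q_m\in\mathcal U$ and $0<\beta_m\le\beta_{\max}$ on $[t_m,t_{m+1})$.

Let $L$ bound $\|M(s,q\mid\beta)\|_1$ over all such states and inputs. Then
$$\|y(t)\|_1\le e^{L|t-\tau|}\|y(\tau)\|_1\qquad\text{for all }t,\tau\ge0.\tag{2}$$

**Lemma 1 (Finite infection mass).** *Under Ass. 1, let $r_0=\min(r^{\rm a},r^{\rm s})$. For every input,*
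$$\sum_{m\ge0}\|y(t_m)\|_1\le\frac{ne^{L\Delta t}}{r_0\Delta t},\qquad s_i(t)\ge\underline s:=e^{-\|\beta_{\max}\|_\infty\|A\|_\infty/r_0}\min_js_j(0).$$

*Proof.* We have $\frac{d}{dt}(s_i+x_i^{\rm a}+x_i^{\rm s})\le-r_0(x_i^{\rm a}+x_i^{\rm s})$, so $\int_0^\infty(x_i^{\rm a}+x_i^{\rm s})\,dt\le1/r_0$. The first bound follows from (2). The second follows by integrating $\dot s_i/s_i$. ∎

### B. Nominal and Robust MPC

Fix $\alpha,\rho>0$, a horizon $H\ge1$, weights $w_i>0$, and $P\succeq0$. Let $c(q)=\frac\rho2\sum_iw_i\big((q_i^{\rm a})^2+(q_i^{\rm s})^2\big)$, and let $\Psi$ be the flow of (1) over one sampling period. At $t_m$, both controllers of [1] choose a plan $(q_{m,0},\dots,q_{m,H-1})\in\mathcal U^H$ by solving
$$
\begin{aligned}
\min\quad&J_m=\Delta t\sum_{j=0}^{H-1}\big(w^\top\hat k_j+c(q_{m,j})\big)+\tfrac12\hat x_H^\top P\hat x_H\\
\text{s.t.}\quad&\hat x_0=x(t_m),\quad\hat x_{j+1}=\Psi(\hat x_j,q_{m,j}\mid\hat\beta_{m,j}),&&0\le j<H,\\
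&\lambda_{\max}\big(M(\bar s_{m,j},q_{m,j}\mid\bar\beta_{m,j})\big)\le-\alpha,&&0\le j<H,\\
&\lambda_{\max}\big(M(\bar s_{m,H},q_{\rm safe}\mid\beta_{\max})\big)\le-\alpha .
\end{aligned}\tag{3}
$$
They then apply $q_m=q_{m,0}$. The terminal set is $\mathcal X_f=\{x\in\mathcal X:\lambda_{\max}(M(s,q_{\rm safe}\mid\beta_{\max}))\le-\alpha\}$.

**Assumption 2 (The two settings of [1]).** One of the following holds.

* *Nominal.* $\hat\beta_{m,j}=\bar\beta_{m,j}=\beta_{m+j}$, and $\bar s_{m,j}=\hat s_j$ is the predicted susceptible vector, which depends on the plan.
* *Robust.* The forecasts $0<\hat\beta_{m,j}\le\beta_{\max}$ are arbitrary. The envelopes are data of the problem, with $s(t_{m+j})\le\bar s_{m,j}$ and $\beta_{m+j}\le\bar\beta_{m,j}\le\beta_{\max}$. Whenever both sides are defined,
$$\bar s_{m+1,j}\le\bar s_{m,j+1},\qquad\bar\beta_{m+1,j}\le\bar\beta_{m,j+1},\qquad\bar s_{m+1,H}\le\bar s_{m,H}.\tag{4}$$

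In the nominal setting, (4) holds along the shifted plan $(q_{m,1},\dots,q_{m,H-1},q_{\rm safe})$. By monotonicity, in both settings the shift of a feasible plan is feasible at $t_{m+1}$ [1, Thms. 1 and 4].

**Comparison System.** Write $\theta_{m,j}=(\bar s_{m,j},\bar\beta_{m,j})$ and $\theta_m=(\bar s_m,\bar\beta_m):=\theta_{m,0}$. Define
$$M_m=M(\bar s_m,q_m\mid\bar\beta_m),\qquad G_m=e^{(M_m+\alpha I)\Delta t},\qquad\Phi_{N,l}=G_{N-1}\cdots G_l .$$
On $[t_m,t_{m+1})$ the true matrix is at most $M_m$, so $y(t_{m+1})\le e^{-\alpha\Delta t}G_my(t_m)$. Let $t_l$ and $t_N$ be the first and last sampling instants in $[\tau,t]$. With (2), we obtain
$$\|y(t)\|_1\le e^{2(L+\alpha)\Delta t}\,\|\Phi_{N,l}\|_1\,e^{-\alpha(t-\tau)}\|y(\tau)\|_1,\tag{5}$$
where $\Phi_{N,l}=I$ if there are fewer than two such instants.

### C. Growth Under Moving Perron Vectors

The next assumption is in force through Sec. III-B.

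**Assumption 3.** $\bar\beta^{\rm s}_{m,j}\ge\beta_{\min}>0$, $\bar s_{m,j}\le\mathbf 1$, and $\bar s_{m+1}\le\bar s_m$ for all $m,j$.

The last two conditions are automatic in the nominal setting. In the robust setting, envelopes can be clipped at $\mathbf 1$, and the last condition holds if $\bar s_m$ is the measured value $s(t_m)$.

Below, $C$ and $O(\cdot)$ denote bounds that depend only on the model and design parameters, on $\beta_{\min}$ and $\beta_{\max}$, and on a positive lower bound for $s(0)$. They do not depend on time, on $y(0)$, or on the transmission signal.

By Lemma 1, which also applies to predicted trajectories, every $\theta_{m,j}$ lies in
$$\mathcal D=[\underline s,1]^n\times[0,\beta^{\rm a}_{\max}]\times[\beta_{\min},\beta^{\rm s}_{\max}].$$
The matrices $M(s,q\mid\beta)$ with $(s,\beta)\in\mathcal D$ and $q\in\mathcal U$ form a compact set $\mathcal K$ of irreducible Metzler matrices.

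For $M\in\mathcal K$, let $u,v>0$ be the right and left Perron vectors, scaled so that $v$ has first entry $1$ and $v^\top u=1$. The Perron root is simple, so it is smooth near $\mathcal K$, as are $u$ and $v$. By compactness, all three are Lipschitz on $\mathcal K$, and the entries of $u$, $v$ and $e^{M\Delta t}$ lie in $[1/C,C]$.

We use Hilbert's projective metric $d_H(f,g)=\log\max_{i,j}\frac{f_ig_j}{f_jg_i}$. Birkhoff's theorem [12] states that a positive matrix contracts $d_H$ by the factor $\tanh(D/4)$, where $D$ is the $d_H$-diameter of its image of the positive cone. Hence the matrices $e^{M\Delta t}$, $M\in\mathcal K$, share a contraction factor $\kappa<1$.

The following estimate is a fixed-step counterpart of the slow-switching expansion in [8, Thm. 1].

**Proposition 1 (Growth formula).** *Let $M_l,\dots,M_N$ be any matrices in $\mathcal K$, with Perron vectors $u_m,v_m$. Put $\delta_m=\|\Delta M_m\|_1$ and $S=\sum_{m=l}^{N-1}\Delta v_m^\top u_m$. If $\tilde y_{m+1}=e^{M_m\Delta t}\tilde y_m$ and $0\ne\tilde y_l\ge0$, then*
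$$\log\frac{\|\tilde y_N\|_1}{\|\tilde y_l\|_1}=\Delta t\sum_{m=l}^{N-1}\lambda_{\max}(M_m)+S+O\Big(1+\sum_{m=l}^{N-1}\delta_m^2\Big).$$

*Proof.* Let $h_m=d_H(\tilde y_{m+1},u_m)$. The entrywise bounds give $h_m\le C$. Since $e^{M_{m+1}\Delta t}$ fixes the ray of $u_{m+1}$,
$$h_{m+1}\le\kappa\,d_H(\tilde y_{m+1},u_{m+1})\le\kappa h_m+C\delta_m .$$
Taking $\ell^2$ norms gives $\sum h_m^2\le C(1+\sum\delta_m^2)$.

Set $\xi_m=\tilde y_{m+1}/(v_m^\top\tilde y_{m+1})$. Because $v_m^\top\xi_m=v_m^\top u_m=1$, we have $e^{-h_m}u_m\le\xi_m\le e^{h_m}u_m$. Thus $|\xi_m-u_m|\le Ch_m$. Moreover,
$$v_{m+1}^\top\tilde y_{m+1}=e^{\lambda_{\max}(M_m)\Delta t}\,(1+\Delta v_m^\top\xi_m)\,v_m^\top\tilde y_m .$$
The middle factor equals $v_{m+1}^\top\xi_m\in[1/C,C]$, so its logarithm is $\Delta v_m^\top u_m+O(\delta_m^2+\delta_mh_m)$. Sum over $m$, and use $\log(v_m^\top\tilde y_m)=\log\|\tilde y_m\|_1+O(1)$ at both ends. ∎

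### D. The Cheapest Certified Input

For $\theta=(s,\beta)\in\mathcal D$, let $g(q,\theta)=\lambda_{\max}(M(s,q\mid\beta))+\alpha$. The spectral abscissa of a Metzler matrix is convex in its diagonal [13], so $g$ is convex in $q$. First-order eigenvalue perturbation gives
$$\phi_i(q,\theta):=-\partial g/\partial q_i=u_iv_i\ge1/C .$$
The stage constraint can therefore be met exactly when $\theta$ lies in $\Theta=\{\theta\in\mathcal D:g(q_{\rm safe},\theta)\le0\}$. On $\Theta$ define
$$q^\circ(\theta)=\arg\min\{c(q):q\in\mathcal U,\ g(q,\theta)\le0\},\qquad\sigma=\rho\min_iw_i .$$

**Lemma 2 (Regularity without a feasibility margin).** *The map $q^\circ$ is Lipschitz on $\Theta$. If $q\in\mathcal U$ and $g(q,\theta)\le0$, then*
$$c(q)-c(q^\circ(\theta))\ge\tfrac\sigma2|q-q^\circ(\theta)|^2.\tag{6}$$

*Proof.* Inequality (6) holds because $c$ is $\sigma$-strongly convex and the feasible set is convex.

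Now let $q=q^\circ(\theta)$ and $\mu=\max_i\partial_ic(q)/\phi_i(q,\theta)$. We claim that $\mu g(q,\theta)=0$ and that $q$ minimizes $c+\mu g(\cdot,\theta)$ on $\mathcal U$. If $q=0$, then $\mu=0$ and the claim is clear. Otherwise $g(q,\theta)=0$, since $q$ could be scaled down if the constraint were slack. Two cases remain.

* If $q=q_{\rm safe}$, the inequalities $\partial_ic-\mu\phi_i\le0$ are the optimality conditions on $\mathcal U$.
* If $q\ne q_{\rm safe}$, then $g(q_{\rm safe},\theta)<0$. Slater's condition gives a multiplier $\tilde\mu$, which is positive because $q\neq0$. No entry of $q$ is zero, since the Lagrangian would have derivative $-\tilde\mu\phi_i<0$ there. Hence $\partial_ic\le\tilde\mu\phi_i$ for all $i$, with equality when $q_i<B$. So $\tilde\mu=\mu$.

Take a second triple $(\theta',q',\mu')$, labelled so that $\mu\ge\mu'$. Put $d=|q-q'|$ and $\delta=|\theta-\theta'|$. The formula for the multiplier gives $\mu'\le C$ and $\mu-\mu'\le C(d+\delta)$. Adding the strong convexity inequalities of the two Lagrangians yields
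$$
\sigma d^2\le(\mu-\mu')\big[g(q',\theta)-g(q,\theta)\big]+\mu'\big[g(q',\theta)-g(q,\theta)-g(q',\theta')+g(q,\theta')\big].
$$
The second bracket is at most $Cd\delta$, since $g$ is smooth on the compact convex set $\mathcal U\times\mathcal D$. If $\mu>\mu'$, then $g(q,\theta)=0$, and the first bracket is at most $g(q',\theta')+C\delta\le C\delta$. Thus $\sigma d^2\le C\delta(d+\delta)$, which gives $d\le C\delta$. ∎

**Acceptable Plans.** Global optimality in (3) is more than we need. As in suboptimal MPC [14], it suffices to match a reference plan. For $m\ge1$, define the reference plan as follows.

* *Nominal:* $\big(q_{m-1,1},\dots,q_{m-1,H-1},\,q^\circ(\bar s_{m-1,H},\beta_{m+H-1})\big)$. The last input exists by the previous terminal constraint. The new terminal constraint holds because $s$ decreases under every input.
* *Robust:* $\big(q^\circ(\theta_{m,j})\big)_{j<H}$. This is feasible whenever (3) is, because the constraints decouple across stages.

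A feasible plan is *acceptable* if $m=0$ or if its cost is at most that of the reference plan. Every minimizer of (3) is acceptable. With a local solver, one can keep the cheaper of its output and the reference plan.

## III. THEORETICAL GUARANTEES

The analysis has three layers. **(i) Tracking:** the applied input follows $q^\circ$ with square-summable error. **(ii) Decay:** such errors change the growth formula by only a constant, so the remaining growth is due to changes in transmission. **(iii) Safeguarding:** an added constraint bounds that remaining growth for arbitrary signals.

### A. Square-Summable Tracking

The argument adapts the rotated costs of economic MPC [15]. Here Lemma 1 takes the place of a dissipativity assumption.

**Lemma 3.** *Let Ass. 1–3 hold, let (3) be feasible at $t_0$, and let all plans be acceptable. Then $d_m=|q_m-q^\circ(\theta_m)|$ satisfies $\sum_{m\ge0}d_m^2\le C$. In the nominal setting, if $x(t_m)\in\mathcal X_f$ and the plan at $t_m$ is optimal, then also*
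$$d_m^2\le C\|y(t_m)\|_1.\tag{7}$$

*Proof.* For a feasible plan at $t_m$, define its excess by
$$E_m=\sum_{j<H}E_{m,j},\qquad E_{m,j}=c(q_{m,j})-c(q^\circ(\theta_{m,j}))\ge0 .$$
By (1) and (2), under every plan the vectors $\hat y_j$, $\hat s_j-s(t_m)$ and $\hat k_j-e^{-r^{\rm q}j\Delta t}k(t_m)$ are $O(\|y(t_m)\|_1)$. So the states predicted by any two plans differ by $O(\|y(t_m)\|_1)$.

By Lemma 2, $J_m-\Delta t\,E_m$ is a Lipschitz function of the predicted states. Hence, if the chosen plan costs no more than a feasible plan with excess $E'$, then
$$E_m\le E'+C\|y(t_m)\|_1.\tag{8}$$

The nominal reference plan has excess $E_{m-1}-E_{m-1,0}$, and the robust one has excess $0$. In both cases (8) gives
$$E_{m-1,0}\le E_{m-1}-E_m+C\|y(t_m)\|_1 .$$
Sum over $m$ and use $E_0\le Hc(q_{\rm safe})$ and Lemma 1. This gives $\sum_mE_{m,0}\le C$, and (6) proves the first claim.

If $x(t_m)\in\mathcal X_f$, the nominal plan defined recursively by $q_{m,j}=q^\circ(\hat s_j,\beta_{m+j})$ is feasible and has zero excess. Then (8) and (6) give (7). ∎

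### B. Decay of the Unmodified Closed Loop

Define the $p$-variation and the sum of squared steps on $[\tau,t]$ by
$$V_p(\tau,t)=\sup\sum_i|\bar\beta_{m_{i+1}}-\bar\beta_{m_i}|^p,\qquad Q(\tau,t)=\sum_{\tau\le t_m<t_{m+1}\le t}|\Delta\bar\beta_m|^2 .$$
The supremum is over finite increasing sequences of sampling instants in $[\tau,t]$.

**Theorem 1 (Closed-loop decay at the design rate).** *Let Ass. 1–3 hold, let (3) be feasible at $t_0$, and let the controller use optimal, or merely acceptable, plans. There is a constant $K$, with the same dependence as $C$, such that for all $p\in[1,2)$ and $0\le\tau\le t$,*
$$\|y(t)\|_1\le\exp\Big(\frac{K\,(1+V_p(\tau,t))}{2-p}\Big)\,e^{-\alpha(t-\tau)}\|y(\tau)\|_1.\tag{9}$$
*If all $\bar\beta_m$ lie on one straight line, then also*
$$\|y(t)\|_1\le e^{K(1+Q(\tau,t))}\,e^{-\alpha(t-\tau)}\|y(\tau)\|_1.\tag{10}$$
*In particular, if $V_p(0,\infty)<\infty$ for some $p<2$, the closed loop decays at rate $\alpha$ with a time-independent constant.*

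*Proof.* By (5), it suffices to bound $\log\|\Phi_{N,l}\|_1$. All sums over $m$ run over $l\le m<N$. Since $\bar s_m$ is nonincreasing, $\sum|\Delta\bar s_m|\le n$.

*Step 1: Removing the tracking error.* Let $u_m,v_m$ be the Perron vectors of $M_m$. Let $u_m^\circ,v_m^\circ$ be those of $M(\bar s_m,q^\circ(\theta_m)\mid\bar\beta_m)$, and put $S^\circ=\sum(\Delta v_m^\circ)^\top u_m^\circ$. By Lemma 2, $u_m^\circ$ and $v_m^\circ$ are Lipschitz functions of $\theta_m$, and
$$|u_m-u_m^\circ|+|v_m-v_m^\circ|\le Cd_m,\qquad\delta_m\le C(|\Delta\theta_m|+d_m+d_{m+1}).$$
With $f_m=v_m-v_m^\circ$, summation by parts gives
$$S-S^\circ=f_N^\top u_N^\circ-f_l^\top u_l^\circ+\sum\Delta v_m^\top(u_m-u_m^\circ)-\sum f_{m+1}^\top\Delta u_m^\circ .$$
The boundary terms are $O(1)$, and each summand is $O(|\Delta\theta_m|^2+d_m^2+d_{m+1}^2)$. Apply Prop. 1 to each coordinate vector, using $\lambda_{\max}(M_m)\le-\alpha$ and Lemma 3. This yields
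$$\log\|\Phi_{N,l}\|_1\le S^\circ+C\,(1+Q(\tau,t)).\tag{11}$$
Since the rates are bounded, $Q\le CV_p$, uniformly in $p\in[1,2)$. It remains to bound $S^\circ$.

*Step 2: General signals.* We use Young's point-removal argument [16]. Let $\omega(i,j)$ be the supremum of $\sum_r|\theta_{m_{r+1}}-\theta_{m_r}|^p$ over increasing index sequences in $[i,j]$. This function is superadditive, and $\omega(l,N)\le2n^2+2V_p(\tau,t)$.

First take a block $[i,j]$ with $\omega(i,j)\le1$. To a partition $(m_r)$ of the block, associate the sum $\sum_r(v^\circ_{m_{r+1}}-v^\circ_{m_r})^\top u^\circ_{m_r}$. Deleting an interior point $m_r$ changes this sum by
$$\big|(v^\circ_{m_{r+1}}-v^\circ_{m_r})^\top(u^\circ_{m_r}-u^\circ_{m_{r-1}})\big|\le C\,\omega(m_{r-1},m_{r+1})^{2/p}.$$
If there are $R$ interior points, superadditivity provides one with $\omega(m_{r-1},m_{r+1})\le2/R$. Start from the finest partition and delete such points one at a time. The coarsest partition has a bounded sum, so the block contributes at most
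$$C+C\sum_{R\ge1}(2/R)^{2/p}\le\frac{C}{2-p}$$
to $|S^\circ|$.

Now cut $[l,N]$ greedily, ending each piece at the first index where its $\omega$ exceeds $1$. There are at most $1+\omega(l,N)$ pieces. Each is a block as above followed by at most one step, and that step contributes $O(1)$. Hence $|S^\circ|\le C(1+V_p(\tau,t))/(2-p)$. With (11), this proves (9).

*Step 3: Signals on a line.* Extend $u^\circ$ and $v^\circ$ entrywise to Lipschitz functions on $\mathcal D$. Parametrize the part of the line allowed by $\mathcal D$ by arc length $b\ge0$, and let $b_m$ correspond to $\bar\beta_m$. Define the bounded function
$$\Pi(s,b)=\int_0^bu^\circ(s,r)^\top\partial_rv^\circ(s,r)\,dr .$$
It is Lipschitz in $s$. Indeed, let $\tilde u=u^\circ(s,\cdot)-u^\circ(s',\cdot)$ and define $\tilde v$ likewise. Integration by parts gives
$$\Pi(s,b)-\Pi(s',b)=\big[u^\circ(s',\cdot)^\top\tilde v\big]_0^b+\int_0^b\big(\tilde u^\top\partial_rv^\circ(s,r)-\tilde v^\top\partial_ru^\circ(s',r)\big)dr=O(|s-s'|).$$
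Also,
$$\Pi(s,b')-\Pi(s,b)=u^\circ(s,b)^\top\big(v^\circ(s,b')-v^\circ(s,b)\big)+O(|b'-b|^2).$$
Together these give
$$(\Delta v_m^\circ)^\top u_m^\circ=\Pi(\bar s_{m+1},b_{m+1})-\Pi(\bar s_m,b_m)+O\big(|\Delta\bar s_m|+|\Delta b_m|^2\big).$$
The sum telescopes, so $|S^\circ|\le C(1+Q(\tau,t))$. With (11), this proves (10). ∎

**Remark 1 (Signals covered).** Time-uniform decay holds after any finite number of variant shocks. It also holds if $|\bar\beta_m-\bar\beta_\infty|=O(m^{-\gamma})$ with $\gamma>1/2$, although the total variation may then be infinite. The simulations of [1] fix the ratio $\beta^{\rm a}/\beta^{\rm s}$. In that case, by (10), persistent changes of at most $\delta$ per step cost at most $K\delta^2/\Delta t$ in decay rate.

**Remark 2 (Forecast error).** In [1], $s(t_m)$ and $\beta_m$ are known at $t_m$. A robust controller may therefore take $\theta_m=(s(t_m),\beta_m)$. The bounds (9) and (10) then involve only the true signal, whatever the forecasts and the widths of the later envelopes.

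### C. A Safeguard for Arbitrary Transmission

We now drop Ass. 3. The controller stores a vector that records the amplification accumulated so far:
$$z_0=\mathbf 1,\qquad z_{m+1}=\max\{\mathbf 1,G_mz_m\}.$$
Related devices are the stored constraint values of [17] and the linear risk bounds of [6].

Fix $\Gamma\ge1$ and let $G_{m,j}=\exp\big((M(\bar s_{m,j},q_{m,j}\mid\bar\beta_{m,j})+\alpha I)\Delta t\big)$. The *safeguarded MPC* is (3) with an extra variable $\zeta\in\mathbb R^{2n}$ and the constraints
$$
\begin{gathered}
\hat z_{m,0}=z_m,\qquad\hat z_{m,j+1}=\max\{\mathbf 1,G_{m,j}\hat z_{m,j}\}\le\Gamma\mathbf 1\quad(0\le j<H),\\
\hat z_{m,H}\le\zeta\le\Gamma\mathbf 1,\qquad M(\bar s_{m,H},q_{\rm safe}\mid\beta_{\max})\,\zeta\le-\alpha\zeta .
\end{gathered}\tag{12}
$$

**Theorem 2 (Uniform decay without a variation bound).** *Let Ass. 1 and 2 hold.*

*(i) If (3) is feasible at $t_0$, then so is the safeguarded problem for all sufficiently large $\Gamma$.*

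*(ii) If the safeguarded problem is feasible at $t_0$, it stays feasible. Any sequence of feasible plans gives*
$$\|y(t)\|_1\le2n\Gamma e^{2(L+\alpha)\Delta t}\,e^{-\alpha(t-\tau)}\|y(\tau)\|_1,\qquad0\le\tau\le t .$$

*(iii) Suppose a closed loop of (3) satisfies the hypotheses of Theorem 1, with $V_p(0,\infty)<\infty$ for some $p<2$. For all sufficiently large $\Gamma$, every one of its plans satisfies (12). In particular, its optimal plans remain optimal with the safeguard.*

*Proof.* (i) Take a feasible plan of (3). Its terminal matrix is irreducible, so it has a right Perron vector $u>0$ with eigenvalue at most $-\alpha$. Let $\zeta$ be a multiple of $u$ with $\zeta\ge\hat z_{0,H}$. Any $\Gamma$ that bounds $\zeta$ and all the $\hat z_{0,j}$ works.

(ii) Take a feasible plan at $t_m$, with its vector $\zeta$. At $t_{m+1}$, use the shifted plan ending in $q_{\rm safe}$ and the same $\zeta$. This plan satisfies the constraints of (3).

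By (4), $G_{m+1,j}\le G_{m,j+1}$ for $j\le H-2$. Since $\hat z_{m+1,0}=\hat z_{m,1}$, induction gives $\hat z_{m+1,j}\le\hat z_{m,j+1}$ for $j\le H-1$.

Let $Z=M(\bar s_{m,H},q_{\rm safe}\mid\beta_{\max})+\alpha I$. Then $\frac{d}{dt}e^{Zt}\zeta=e^{Zt}Z\zeta\le0$, and $G_{m+1,H-1}\le e^{Z\Delta t}$. Because $\zeta\ge\hat z_{m,H}\ge\mathbf 1$,
$$\hat z_{m+1,H}\le\max\{\mathbf 1,e^{Z\Delta t}\zeta\}\le\zeta .$$
The last inequality of (12) persists because $\bar s_{m+1,H}\le\bar s_{m,H}$. This proves recursive feasibility.

Along the closed loop, $\Phi_{N,l}\mathbf 1\le\Phi_{N,l}z_l\le z_N\le\Gamma\mathbf 1$. Hence $\|\Phi_{N,l}\|_1\le2n\Gamma$, and (5) gives the bound.

(iii) The proof of Theorem 1 bounds $\|\Phi_{N,l}\|_1$ uniformly in $l\le N$. Choose $\gamma\in(0,1)$ so that the entries of all $G_{m,j}$ lie in $[\gamma,1/\gamma]$.

Given $m$, let $l\le m$ be the last index with $z_l\ne G_{l-1}z_{l-1}$, or $l=0$ if there is none. If $l\ge1$, some entry of $G_{l-1}z_{l-1}$ is below $1$, so $\|z_{l-1}\|_1<1/\gamma$. In either case $z_l\le\gamma^{-2}\mathbf 1$. Thus $z_m=\Phi_{m,l}z_l$ is uniformly bounded, and so are the $\hat z_{m,j}$.

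The terminal matrices lie in $\mathcal K$, so the vectors $\zeta$ constructed as in (i) can also be taken uniformly bounded. ∎

**Remark 3 (Rate limits).** Rate limits are simulated in [1] but are not covered by its theorems. Replace $q_{\rm safe}$ in (3) and (12) by a decision variable $q_{m,H}\in\mathcal U$. Require $\|q_{m,j}-q_{m,j-1}\|_\infty\le\Delta_q$ for $0\le j\le H$, where $q_{m,-1}$ is the previously applied input. Parts (i) and (ii) hold for this pair of problems by the same proof, with the shifted plan $(q_{m,1},\dots,q_{m,H},q_{m,H})$.

## IV. SHARPNESS OF THE GUARANTEES

### A. Example Setup

Take $n=1$ and $A=w=1$. We use the disease and design parameters of [1, Sec. IV]:
$$\epsilon=0.32,\quad r^{\rm a}=r^{\rm s}=0.2,\quad\alpha=0.023,\quad B=2,\quad\Delta t=7 .$$
The values of $H,\rho,r^{\rm q},P$ are arbitrary. Let $\beta_{\max}=(1,2)$, $\beta_{\min}=1/8$, and $x(0)=(1-\eta,\eta,0,0)$ with $0<\eta\le1/2$. Constants below do not depend on $\eta$. With $\nu=0.177$,
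$$M+\alpha I=\begin{pmatrix}-a&s\beta^{\rm s}\\ \epsilon&-b\end{pmatrix},\qquad a=q^{\rm a}+\epsilon+\nu-s\beta^{\rm a},\quad b=q^{\rm s}+\nu .$$
At $(s,q,\beta)=(1,q_{\rm safe},\beta_{\max})$ we have $ab=1.497\cdot2.177>0.64=\epsilon\beta^{\rm s}$. So $\mathcal X_f=\mathcal X$, and the nominal problem is always feasible.

Suppose $a,b>0$ and $ab=\epsilon s\beta^{\rm s}$. Then $M+\alpha I$ has eigenvalues $0$ and $-(a+b)$, and
$$v=(1,\,a/\epsilon),\qquad u=\frac{(b,\epsilon)}{a+b},\qquad\phi=\frac{(b,a)}{a+b}.\tag{13}$$
By convexity, such an input $q\in\mathcal U$ equals $q^\circ(s,\beta)$ if it is a positive multiple of $\phi$. Define
$$F(a,b)=\Big(\epsilon+\nu-a+\frac{(b-\nu)b}{a},\ \frac{ab}{\epsilon}\Big).$$
Consequently, if $s\beta=F(a,b)$ with $a>0$, $b>\nu$ and $(b-\nu)(b/a,1)\in\mathcal U$, then $q^\circ(s,\beta)=(b-\nu)(b/a,1)$. The corresponding matrix has Perron root $-\alpha$ and Perron vectors (13).

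### B. Failure of Uniform Decay

**Theorem 3 (Sharpness).** *In this example, let the nominal MPC (3) be solved to global optimality at every step.*

*(a) Let $\beta_m=(0.32,\,0.125)$ for even $m$ and $\beta_m=(0.32,\,2)$ for odd $m$. There is $c_0>0$ such that $\sup_t\|y(t)\|_1\ge c_0$ for all sufficiently small $\eta$, although $\|y(0)\|_1=\eta$.*

*(b) There is a signal satisfying Ass. 1 and 3, with $V_2(0,\infty)<\infty$, such that $\sup_te^{\alpha t}\|y(t)\|_1=\infty$ for all sufficiently small $\eta$.*

The amplification factor in (a) is the one found for an uncontrolled two-stage population in [8, Sec. 4.1]. The new point is that the optimal controller realizes it. Part (b) uses lacunary loops, the classical obstruction to Young's inequality at $p=2$ [16].

*Proof of (a).* The two values of $\beta$ are $F(0.2,0.2)$ and $F(0.8,0.8)$. Let $M_0^\circ,M_1^\circ$ be the corresponding matrices at $s=1$ under $q^\circ$, with Perron vectors $u_0,v_0$ and $u_1,v_1$. Each satisfies
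$$e^{7(M^\circ+\alpha I)}=(1-e^{-7(a+b)})\,uv^\top+e^{-7(a+b)}I\ \ge\ (1-e^{-7(a+b)})\,uv^\top .$$
By (13), $v_0^\top u_1=5/8$ and $v_1^\top u_0=5/2$. Hence
$$v_0^\top e^{7M_1^\circ}e^{7M_0^\circ}\ge\tfrac{25}{16}\,e^{-0.322}(1-e^{-2.8})(1-e^{-11.2})\,v_0^\top\ge1.06\,v_0^\top .$$

Suppose $s(t_{2m})\ge1-\delta$. Since $\|y\|_1\le1-s$, both $\|y\|_1$ and $1-s$ are $O(\delta)$ on $[t_{2m},t_{2m+2}]$. By (7) and Lemma 2, the true transition matrix of $y$ over this interval is $e^{7M_1^\circ}e^{7M_0^\circ}+O(\sqrt\delta)$. Fix $\delta$ so small that this implies
$$v_0^\top y(t_{2m+2})\ge1.05\,v_0^\top y(t_{2m}).$$

Let $\eta<\delta/2$. Because $y$ is bounded, there is a first $m$ with $s(t_{2m})<1-\delta$. Growth is geometric up to that index, so
$$\delta/2\le s(0)-s(t_{2m})\le C\sum_{l<m}\|y(t_{2l})\|_1\le C\|y(t_{2m})\|_1 .\qquad∎$$

*Proof of (b). Step 1: A neighborhood.* Let $\beta^*=F(\frac12,\frac12)=(0.32,\,0.78125)$. At $(\frac12,\frac12)$ we have $\partial_aF_1<0$, while $\partial_bF_1$, $\partial_aF_2$ and $\partial_bF_2$ are positive. So $\det DF<0$. For small $\delta$, the pair $(a,b)=F^{-1}(s\beta)$ is therefore smooth on
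$$\mathcal N=\{(s,\beta):1-\delta\le s\le1,\ |\beta-\beta^*|\le\delta\},$$
and it describes $q^\circ$ there.

Let $M^*=M(1,q^\circ(1,\beta^*)\mid\beta^*)$, with left Perron vector $v^*$. If $(s(t_m),\beta_m)\in\mathcal N$, then, as in (a), the true matrix $M$ on $[t_m,t_{m+1})$ is $M^*+O(\sqrt\delta)$. Shrink $\delta$ so that this implies $v^{*\top}M\le-\frac\alpha2v^{*\top}$. As long as this holds,
$$\|y(t)\|_1\le C\eta e^{-\alpha t/2},\qquad1-s(t)\le C\eta .\tag{14}$$
If $C\eta\le\delta$, induction on $m$ gives (14) for all $t$, for every signal that stays within $\delta$ of $\beta^*$.

*Step 2: Loops of large area.* Fix $s\in[1-\delta,1]$. By (13), the sum $S$ of Prop. 1 for the matrices $M(s,q^\circ(s,\beta_m)\mid\beta_m)$ equals $\sum\Delta a_m/(a_m+b_m)$. This is a Riemann sum of the one-form $\varpi_s=\mathrm da/(a+b)$ on the $\beta$-plane. Its exterior derivative is
$$\mathrm d\varpi_s=\frac{\mathrm da\wedge\mathrm db}{(a+b)^2}=-\chi_s(\beta)\,\mathrm d\beta^{\rm a}\wedge\mathrm d\beta^{\rm s}.$$
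Since $\det DF<0$, there is $\chi_0>0$ with $\chi_s(\beta^*)\ge\chi_0$ for all such $s$.

Identify the plane with $\mathbb C$ and define the closed loops
$$W_r(\tau)=\sum_{j=1}^r2^{-j}\big(e^{-2\pi\mathrm i4^j\tau}-1\big),\qquad0\le\tau\le1 .$$
They satisfy $|W_r|\le2$ and, uniformly in $r$,
$$|W_r(\tau)-W_r(\tau')|\le\sum_{j\ge1}2^{-j}\min\{2,\,2\pi4^j|\tau-\tau'|\}\le C|\tau-\tau'|^{1/2}.$$
By orthogonality, the signed area is $\frac12\operatorname{Im}\int\overline{W_r}\,\mathrm dW_r=-\pi r$. Taylor expansion of $\varpi_s$ at $\beta^*$ gives
$$\oint_{\beta^*+hW_r}\varpi_s=\pi\chi_s(\beta^*)\,rh^2+O_r(h^3)\ \ge\ \chi_0rh^2$$
for $0<h\le\bar h_r$, where $\bar h_r\in(0,\delta/2]$ does not depend on $s$.

*Step 3: The signal.* For $\ell=1,2,\dots$, choose an integer $R_\ell$ so large that $h_\ell=1/(\ell\sqrt{R_\ell})\le\bar h_{\ell^2}$. Stage $\ell$ runs $R_\ell$ times around $\beta^*+h_\ell W_{\ell^2}$. The integral of $\varpi_s$ over the stage is at least $\chi_0\ell^2R_\ell h_\ell^2=\chi_0$.

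Sample each stage at finitely many points, including its endpoints, so finely that the Riemann sum is at least $\chi_0/2$ for every $s\in[1-\delta,1]$. This is possible because the sums converge uniformly in $s$. Let $(\beta_m)$ list all these samples in order.

To bound $V_2$, parametrize each loop of stage $\ell$ by an interval of length $h_\ell^2$. All loops are then $\frac12$-Hölder with one constant. They begin and end at $\beta^*$, so their concatenation is $\frac12$-Hölder as well. Its parameter interval has length $\sum_\ell R_\ell h_\ell^2=\sum_\ell\ell^{-2}<\infty$. Hence $V_2(0,\infty)<\infty$.

*Step 4: The closed loop.* By (14), $s(t)$ tends to some $s_\infty\in[1-\delta,1]$, and $s(t)-s_\infty=O(e^{-\alpha t/2})$. Put $M_m^\circ=M(s_\infty,q^\circ(s_\infty,\beta_m)\mid\beta_m)$. By (7), (14) and Lemma 2, the true transition matrix over $[t_m,t_{m+1}]$ is $e^{7M_m^\circ}+O(e^{-\alpha t_m/4})$. The entries of $e^{7M_m^\circ}$ are bounded below, so
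$$y(t_{m+1})\ge(1-Ce^{-\alpha t_m/4})\,e^{7M_m^\circ}y(t_m).$$
Choose $l$ so that the scalar factors with $m\ge l$ are positive and have product at least $\frac12$. By (2), $y(t_l)\ne0$.

We have $\lambda_{\max}(M_m^\circ)=-\alpha$ and $\sum_m\|\Delta M_m^\circ\|_1^2\le CV_2(0,\infty)<\infty$. Each completed stage adds at least $\chi_0/2$ to $S$. Prop. 1 therefore gives $e^{\alpha t_N}\|y(t_N)\|_1\to\infty$ as $N$ runs through the ends of the stages. ∎

**Remark 4 (Role of the terminal set).** Theorem 3 is consistent with the finite-horizon bounds of [1], but it shows that their constant $C_T$ cannot in general be made independent of $T$. Both counterexamples stay in $\mathcal X_f$ at all times. Entry into $\mathcal X_f$, which is discussed in [1, Remark 4], therefore does not by itself give uniform decay of the receding-horizon law.

## V. CONCLUSIONS

Under Ass. 1–3, the spectrally constrained MPC of [1] attains its design decay rate with a time-independent constant whenever the certified transmission rates have finite $p$-variation for some $p<2$. This holds for both the nominal and the robust controller, and the range of $p$ cannot be enlarged. For arbitrary signals the optimal controller can permit an outbreak. The safeguard (12) restores uniform decay under Ass. 1 and 2 and initial feasibility alone.

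**Limitations & future work.** The constant $K$ comes from compactness and may be large. Theorem 1 uses the strongly convex input cost. It does not cover rate limits, smoothing penalties, or stationary points that cost more than the reference plan. Theorem 2(i)–(ii) does not depend on the cost, but we have not quantified the isolation burden that the safeguard adds when it is active. The counterexamples are worst-case constructions, so the size of the effect on calibrated networks remains to be measured.

## REFERENCES

[1] M. Talaei, A. Olshevsky, L. F. White, and I. Ch. Paschalidis, "Network epidemic control via model predictive control: Extended version," arXiv:2604.13357, 2026.

[2] M. Talaei, A. I. Rikos, A. Olshevsky, L. F. White, and I. Ch. Paschalidis, "Network-based epidemic control through optimal travel and quarantine management," *IEEE Trans. Control Netw. Syst.*, 2025.

[3] N. J. Watkins, C. Nowzari, and G. J. Pappas, "Robust economic model predictive control of continuous-time epidemic processes," *IEEE Trans. Autom. Control*, vol. 65, no. 3, 2020.

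[4] J. Köhler, L. Schwenkel, A. Koch, J. Berberich, P. Pauli, and F. Allgöwer, "Robust and optimal predictive control of the COVID-19 outbreak," *Annu. Rev. Control*, vol. 51, 2021.

[5] R. Carli, G. Cavone, N. Epicoco, P. Scarabaggio, and M. Dotoli, "Model predictive control to mitigate the COVID-19 outbreak in a multi-region scenario," *Annu. Rev. Control*, vol. 50, 2020.

[6] R. Wang, A. Zafar, and I. R. Manchester, "Model predictive control of spreading processes via sparse resource allocation," arXiv:2210.15798, 2022.

[7] J. Mierczyński, "Instability in linear cooperative systems of ordinary differential equations," arXiv:1412.7070, 2014.

[8] P. Monmarché, S. J. Schreiber, and É. Strickler, "Impacts of tempo and mode of environmental fluctuations on population growth: Slow- and fast-limit approximations of Lyapunov exponents for periodic and random environments," arXiv:2408.11179, 2024.

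[9] X. Gao, D. Liberzon, J. Liu, and T. Başar, "Unified stability criteria for slowly time-varying and switched linear systems," *Automatica*, vol. 96, 2018.

[10] P. E. Paré, C. L. Beck, and A. Nedić, "Epidemic processes over time-varying networks," arXiv:1609.05128, 2016.

[11] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[12] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.

[13] J. E. Cohen, "Convexity of the dominant eigenvalue of an essentially nonnegative matrix," *Proc. Amer. Math. Soc.*, vol. 81, no. 4, 1981.

[14] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, vol. 44, no. 3, 1999.

[15] D. Angeli, R. Amrit, and J. B. Rawlings, "On average performance and stability of economic model predictive control," *IEEE Trans. Autom. Control*, vol. 57, no. 7, 2012.

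[16] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, vol. 67, 1936.

[17] M. A. Müller, D. Angeli, and F. Allgöwer, "Transient average constraints in economic model predictive control," *Automatica*, vol. 50, no. 11, 2014.
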